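\documentclass[11pt]{article}
\usepackage{amssymb, amsfonts, amsthm, mathtools}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{Exactly unbiased pooled estimation of unit-specific coefficients in panel data models with latent group structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a unit's coefficient by that of its estimated group reduces variance but introduces misclassification bias. This paper shows how to remove the bias exactly and keep the gain. Let the regressors be strictly exogenous, the errors independent across units and across blocks of periods, and the coefficients confined to at most $G$ values, with $G$ known. The proposed estimator is then unbiased in every finite sample, whatever the error distributions, group sizes and group separation. Suppose further that there are $G$ groups with non-vanishing shares, that their coefficients are $\Delta$-separated and of size $O(\Delta)$, and that unit-by-unit estimates have variance at most $s^2$, these bounds being known. If $N$ and $\lambda=\Delta^2/s^2$ diverge and there are enough blocks, the variance for a unit in a group of size $N_g$ is at most $(1+o(1))s^2/N_g+\Delta^2e^{-(1-o(1))\lambda/8}$. Only second moments are required. In the minimax sense, no estimator, biased or not, improves the leading constant or the exponent. A corresponding bound holds for all linear combinations of the coefficients. For an average over $n$ of the $N$ units, $\lambda=8\log(N/n)$ is the sharp threshold for doing as well as with known memberships. We also derive a Gauss--Markov bound for fixed $T$ and independent errors. With one non-vanishing regressor and $G$ large groups, an unbiased estimator can improve on unit-by-unit GLS at a given parameter value if and only if $T\ge G$.

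\medskip
\textbf{Keywords}: Panel data, latent group structure, unit-specific coefficients, unbiased estimation, misclassification

\textbf{JEL classifications}: C13, C23, C38
\end{abstract}

\section{Introduction}

Panel data models with latent group structure assume that the coefficients of $N$ units take only a few values. Nishi and Okui (2026) argue that the object of interest in these models is often the coefficient of a particular unit, with the groups serving as a means of pooling. They describe a dilemma. Unit-by-unit regression is unbiased but ignores the groups. The coefficient of the estimated group is precise but biased, because the unit may be misclassified. Their confidence sets guard against this bias by ranging over all plausible groups.

The bias also matters beyond a single unit. Estimated effects are routinely averaged over subpopulations or regressed on unit characteristics. Units in the same group tend to be biased in the same direction, so the bias survives such aggregation while the noise averages out.

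This paper asks whether pooling has to cost bias, and shows that under independence across units and blocks of periods it does not. We construct an estimator $\hat\beta$ of the vector $\beta$ of all unit-specific coefficients that is exactly unbiased whenever there are at most $G$ groups. This property needs no group separation, no minimum group size and no consistent classification. The error distribution may be unknown and different for every unit.

The estimator keeps the gain from pooling. Let $s^2$ bound the variance of a unit-by-unit estimate, let $\Delta$ be the group separation, and put $\lambda=\Delta^2/s^2$. Let $\Pi$ be the matrix that averages within the true groups. Under the assumptions of Section \ref{sec:asym}, which require large groups, bounded coefficients, $\lambda\to\infty$ and sufficiently many blocks, we prove that
\begin{equation}\label{eq:intro}
\Var(w'\hat\beta)\le(1+o(1))\,s^2\|\Pi w\|^2+\left\{\Delta^2e^{-(1-o(1))\lambda/8}+o(s^2/N)\right\}\|w\|^2
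\end{equation}
for all weight vectors $w$ simultaneously. The first term is the variance bound of the oracle that knows the memberships. The exponential term is what remains of misclassification, and it now averages out like independent noise. Minimax lower bounds show that both terms are unavoidable even for biased estimators and Gaussian errors, although \eqref{eq:intro} uses only second moments. If the groups turn out to be small or poorly separated, the variance is still at most $(1+o(1))s^2\|w\|^2$, the unit-by-unit bound.

One consequence is a sharp threshold. An average over $n$ units can be estimated with oracle precision when $\lambda$ exceeds $8\log(N/n)$ by a fixed factor, and cannot when $\lambda$ falls short of it by a fixed factor. For averages over a positive fraction of the units, $\lambda$ may diverge arbitrarily slowly. In contrast, assigning units to their nearest groups can require $\lambda\ge(4-o(1))\log N$ for such averages, even if the group coefficients are known.

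Two ideas drive the construction. First, among any $G+1$ units, two share a coefficient. A determinant whose rows are unbiased estimates of the same functions of these units' coefficients therefore has mean zero, and can be subtracted from the unit-by-unit estimator without creating bias. Second, the functions can be chosen as polynomials that imitate the Gaussian classification rule. The determinant then cancels almost all of the unit's own noise, under any error distribution.

Finally, we determine when a short panel permits any unbiased gain. For fixed $T$ and independent errors, we give an explicit variance bound for all unbiased estimators. For generic group coefficients, it lies below the unit-by-unit GLS variance exactly when $G$ is smaller than the number of linearly independent subsets of the unit's regressor vectors. In that case, and with common regressors, it is approached at any given such parameter value as the groups grow.

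\paragraph{Literature review}
The oracle results of Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016) rest on classifying all units correctly with probability approaching one. Dzemski and Okui (2021) allow a sufficiently small fraction of misclassified units. Dzemski and Okui (2024) and Nishi and Okui (2026) quantify the uncertainty in memberships and in unit-specific coefficients. Akgun and Okui (2025) and Wan, Sun and Xu (2025) condition on the estimated groups, and Langevin (2026) studies bias reduction in finite mixtures. To our knowledge, this literature contains no pooled estimator that is exactly unbiased.

Correcting for misclassification by inverting a confusion matrix is familiar from Bolck, Croon and Hagenaars (2004) and Hu (2008), where the aim is identification and consistency. The exponent $\lambda/8$ is the optimal misclassification exponent for Gaussian mixtures (Lu and Zhou, 2016). Catoni (2012) showed that Gaussian deviation exponents are attainable under second moments by estimators that need not be unbiased.

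Unbiased estimation under parameter restrictions goes back to Barankin (1949) and Hammersley (1950). The closest work is that of Jung et al.\ (2011, 2014) on sparse vectors in Gaussian noise, whose locally best unbiased estimators are tuned to one parameter value. Section \ref{sec:fixed} follows their Hilbert space approach, combined with the tilting idea of Hansen (2022). The estimator in \eqref{eq:intro} is instead feasible and has a uniform guarantee. Lei and Wooldridge (2022) explain why nonlinear unbiased estimators in linear models require restrictions, such as independence, beyond a zero error mean.

Several of our tools are borrowed. Wijsman (1958) derived unbiased estimators of zero from polynomial restrictions. Lindsay (1989) used determinants to characterize finite mixtures, and Kong (2020) exploited the unbiased estimability of determinants of confusion matrices. Approximating a function by a polynomial and estimating the polynomial without bias is the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

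\paragraph{Roadmap}
Section \ref{sec:setting} sets up the model. Section \ref{sec:method} defines the estimator and states its unbiasedness. Section \ref{sec:asym} gives the variance bound and the lower bounds. Section \ref{sec:fixed} treats fixed $T$, and Section \ref{sec:conclusion} discusses limitations. Proofs are in the appendix.

\section{Settings and preliminaries}\label{sec:setting}

The model is
\begin{equation}\label{eq:model}
y_{it}=x_{it}'\beta_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
with $\beta_i\in\R^p$. The regressors are strictly exogenous and are treated as fixed. Divide the periods into $K$ blocks, in each of which the unit's regressors have full rank. The least squares estimate from block $k$ of unit $i$ can be written as
\[
Z_{ik}=\beta_i+e_{ik},\qquad k=1,\dots,K.
\]

\begin{asm}\label{asm:model}
The vectors $e_{ik}$ are independent across $(i,k)$ and have mean zero. The vectors $\beta_1,\dots,\beta_N$ take at most $G$ distinct values, where $G\ge2$ is known.
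\end{asm}

Errors may be arbitrarily dependent within a block. Finitely dependent errors are covered by leaving gaps between blocks. Unit fixed effects and ungrouped unit-specific slopes can be partialled out within blocks.

Write $\theta_g$ for the distinct values, $g_i$ for the group of unit $i$, and $N_g$ for the size of group $g$. Stack the coefficients in $\beta\in\R^{Np}$. The orthogonal projection $\Pi$ replaces each component $w_i\in\R^p$ of $w\in\R^{Np}$ by its average over the group of $i$, so that
\[
\|\Pi w\|^2=\sum_g\frac{\|W_g\|^2}{N_g},\qquad W_g=\sum_{i:g_i=g}w_i.
\]
The unit-by-unit estimator is $\hat\beta^{\mathrm{ubu}}_i=K^{-1}\sum_kZ_{ik}$, and the oracle is $\hat\beta^{\mathrm{or}}=\Pi\hat\beta^{\mathrm{ubu}}$. When all blocks have the same Gram matrix, these are unit-by-unit OLS and pooled OLS with known groups.

\subsection{The source of bias}\label{subsec:bias}

Take $p=1$ and two known group coefficients at distance $\Delta$. Let $\Var(e_{ik})=Ks^2$ and $\lambda=\Delta^2/s^2\to\infty$. Estimate $\beta_i$ by the group coefficient nearest to $\hat\beta_i^{\mathrm{ubu}}$.

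With Gaussian errors, every unit is biased toward the other group by $\Delta\Phi(-\sqrt\lambda/2)$, where $\Phi$ is the standard normal distribution function. An average over any number of units in one group has the same bias. Its square is $O(s^2/N)$ only if $\lambda\ge(4-o(1))\log N$.

With only two moments, classification may not improve the rate at all. Let $e_{ik}$ equal $\pm K\Delta$ with probability $1/(2K\lambda)$ each, and zero otherwise. With probability $(1-o(1))/(2\lambda)$, exactly one block error is nonzero and it points toward the other group. The mean squared error is then at least $(1-o(1))s^2/2$.

\subsection{Unbiased estimation of polynomials}

We reserve the first $K_0$ blocks for a pilot step and call the other $K_1=K-K_0\ge1$ blocks the main blocks. Let $\bar Z_i=\beta_i+\bar e_i$ be the average of $Z_{ik}$ over the main blocks.

For a monomial $f(b)=b_{r_1}\cdots b_{r_q}$ with $q\le K_1$, let $U_i[f]$ be the average of $Z_{ik_1,r_1}\cdots Z_{ik_q,r_q}$ over all ordered tuples of distinct main blocks. Set $U_i[1]=1$ and extend $U_i$ linearly. This is the U-statistic of Halmos (1946) and Hoeffding (1948). Under Assumption \ref{asm:model},
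\begin{equation}\label{eq:U}
E\,U_i[f]=f(\beta_i)
\end{equation}
for every polynomial $f$ of degree at most $K_1$. The mean is thus the same function of the coefficient for all units, even though their error distributions differ.

\section{Estimation method for unit-specific coefficients}\label{sec:method}

\subsection{Exact removal of the bias}

For $G+1$ vectors $u_a=(l_a,z_a)\in\R^G\times\R^p$, define $\Psi(u_1,\dots,u_{G+1})\in\R^p$ by
\[
\Psi(u_1,\dots,u_{G+1})_r=\det\begin{pmatrix}l_1'&z_{1,r}\\ \vdots&\vdots\\ l_{G+1}'&z_{G+1,r}\end{pmatrix},\qquad r=1,\dots,p.
\]
The map $\Psi$ is linear in each argument and vanishes when two arguments coincide.

\begin{lem}\label{lem:zero}
Let $F_1,\dots,F_N$ be independent integrable random vectors in $\R^{G+p}$ whose means take at most $G$ distinct values. Let $S_1,\dots,S_G$ be disjoint, nonempty, nonrandom sets of units, and let $R_g$ be the average of $F_j$ over $S_g$. Then $E\,\Psi(R_1,\dots,R_G,F_i)=0$ for every $i$.
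\end{lem}

The sets $S_g$ need have no relation to the true groups. The estimator is computed in four steps.

\begin{enumerate}
\item From the pilot blocks of all units, choose a partition $C_1,\dots,C_G$ of the units and polynomials $\ell=(\ell_1,\dots,\ell_G)'$ of degree at most $K_1$. Their coefficients must obey some nonrandom bound. The pilot may also abstain, in which case $\hat\beta_i=\bar Z_i$ for all $i$.
\item Split each $C_g$ at random, without using the main blocks, into parts $S_g$, $H_g^1$ and $H_g^2$. Abstain if a part is empty. Put $H^a=\bigcup_gH_g^a$.
\item Compute $\hat\ell_j=(U_j[\ell_1],\dots,U_j[\ell_G])'$ and $F_j=(\hat\ell_j,\bar Z_j)$. Let $R_g$ be the average of $F_j$ over $S_g$. Let $L$, $L^1$ and $L^2$ be the $G\times G$ matrices whose $g$th rows are the averages of $\hat\ell_j'$ over $S_g$, $H_g^1$ and $H_g^2$.
\item For $a=1,2$, put $c^{(a)}=1/\max(\det L^a,1/2)$. Let $c_i=c^{(2)}$ if $i\in H^1$ and $c_i=c^{(1)}$ otherwise. Report
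\begin{equation}\label{eq:est}
\hat\beta_i=\bar Z_i-c_i\,\Psi(R_1,\dots,R_G,F_i).
\end{equation}
\end{enumerate}

The estimator has an instrumental variables interpretation. Think of $\hat\ell_j$ as a noisy vector of group dummies, so that $L$ is a confusion matrix. Regress $\bar Z_j$ on $\hat\ell_j$ over $\bigcup_gS_g$, using the pilot cluster dummies as instruments, and call the coefficients $\hat\theta^{\mathrm{IV}}_g$. When $L$ is invertible, the formula for a partitioned determinant gives
\[
\hat\beta_i=(1-\omega_i)\bar Z_i+\omega_i\sum_{g=1}^G\hat\ell_{ig}\hat\theta_g^{\mathrm{IV}},\qquad\omega_i=c_i\det L.
\]
The weight $\omega_i$ is meant to be close to one. It replaces the random denominator of the IV estimator by an independent estimate of it.

\begin{thm}\label{thm:unbiased}
Under Assumption \ref{asm:model}, $E\hat\beta_i=\beta_i$ for every $i$, every sample size and every pilot rule allowed in Step 1.
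\end{thm}

\begin{proof}[Proofs of Lemma \ref{lem:zero} and Theorem \ref{thm:unbiased}]
See Appendix \ref{app:proofs}.
\end{proof}

\subsection{Choice of the pilot and the polynomials}\label{subsec:tuning}

The researcher specifies a noise bound $s$, a separation $\Delta$ and a minimum group share $\kappa\in(0,1)$. By Theorem \ref{thm:unbiased}, a wrong choice cannot create bias. Define
\begin{gather*}
\lambda=\Delta^2/s^2,\qquad\Lambda=\min\{\lambda,\,9\log(N\lambda)\},\qquad\eta=1/\log\Lambda,\qquad K_0=\lceil\eta K\rceil,\\
m=\lfloor\sqrt{K\Lambda}\rfloor,\qquad\delta=(\Lambda/K)^{1/8},\qquad\tau^2=\frac{\Delta^2K}{\Lambda(K_1-m)}.
\end{gather*}
Abstain unless $\Lambda>e^2$ and $m<K_1$.

Let $Y_j$ be the average of $Z_{jk}$ over the pilot blocks. Search among $Y_1,\dots,Y_N$ for centers $\tilde\theta_1,\dots,\tilde\theta_G$ that are at least $(1-2\eta)\Delta$ apart and each have at least $\kappa N/2$ of the $Y_j$ within distance $2\eta\Delta$. Take the first such tuple in a fixed order, and abstain if there is none. Let $A_g\subset\R^p$ be the set of points nearest to $\tilde\theta_g$, with ties broken by index, and put $C_g=\{j:Y_j\in A_g\}$.

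Let $\ell_g$ be the Taylor polynomial of degree $m$ at the origin of
\begin{equation}\label{eq:smooth}
f_g(b)=P\big(b+(1+\delta)\tau X\in A_g\big),\qquad X\sim N(0,I_p),
\end{equation}
where the probability is over $X$ only. In Step 2, draw $H_g^1$ and $H_g^2$ uniformly as disjoint subsets of $C_g$ of size $\lfloor\eta|C_g|\rfloor$, independently across $g$. The normal distribution in \eqref{eq:smooth} only serves to design the polynomials.

\section{Asymptotic analysis}\label{sec:asym}

Throughout this section $\hat\beta$ uses the choices of Section \ref{subsec:tuning}. Limits are taken as $N\to\infty$, with $G$, $p$, $\kappa$ and the constant $M$ below fixed. The quantities $K$, $s$ and $\Delta$ may depend on $N$. All $o(\cdot)$ terms are uniform over $w$ and over the distributions that satisfy the stated assumptions.

\subsection{Assumptions}

\begin{asm}\label{asm:moments}
For all $i$ and $k$, $\Var(e_{ik})\preceq Ks^2I_p$ and $\|\beta_i\|\le M\Delta$.
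\end{asm}

This assumption gives $\Var(w'\hat\beta^{\mathrm{ubu}})\le s^2\|w\|^2$ and $\Var(w'\hat\beta^{\mathrm{or}})\le s^2\|\Pi w\|^2$. Both hold with equality, and $s^2=\sigma^2/T$, if the errors in \eqref{eq:model} are uncorrelated with variance $\sigma^2$ and each block has Gram matrix $(T/K)I_p$. For fixed $\Delta$, the bound on $\beta_i$ is the usual compactness condition.

\begin{asm}\label{asm:rates}
$\lambda\to\infty$, $\log\lambda=O(N)$, and $K/\Lambda\to\infty$.
\end{asm}

In the example just given, with $K$ proportional to $T$, the last condition holds if $\Delta/\sigma\to0$. This is the case of noisy units. It also holds if $\Delta/\sigma$ is bounded and $T/\log N\to\infty$.

\begin{asm}\label{asm:sep}
There are exactly $G$ groups, $N_g\ge\kappa N$ for all $g$, and $\|\theta_g-\theta_h\|\ge\Delta$ for all $g\ne h$.
\end{asm}

\subsection{Asymptotics for the unbiased estimator}

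\begin{thm}\label{thm:upper}
Suppose Assumptions \ref{asm:model}--\ref{asm:rates} hold.

(i) If Assumption \ref{asm:sep} also holds, then for all $w\in\R^{Np}$,
\begin{equation}\label{eq:expansion}
E\big[(w'\hat\beta-w'\hat\beta^{\mathrm{or}})^2\big]\le o(s^2)\|\Pi w\|^2+\left\{\Delta^2e^{-(1-o(1))\lambda/8}+o(s^2/N)\right\}\|w\|^2,
\end{equation}
and \eqref{eq:intro} holds. In particular, for every unit $i$ and every $r\in\R^p$ with $\|r\|=1$,
\[
\Var(r'\hat\beta_i)\le(1+o(1))\frac{s^2}{N_{g_i}}+\Delta^2e^{-(1-o(1))\lambda/8}.
\]

(ii) Whether or not Assumption \ref{asm:sep} holds, $\Var(w'\hat\beta)\le(1+o(1))s^2\|w\|^2$ for all $w$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
See Appendix \ref{app:proofs}.
\end{proof}

\subsection{Lower bounds}

The next result applies to all estimators, including biased ones and ones designed for a particular $w$.

\begin{thm}\label{thm:lower}
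Let $G\kappa<1$ and $M\ge2G+1$, and let the $e_{ik}$ be independent $N(0,Ks^2I_p)$. Fix $w$, and let $\hat\mu$ be any estimator of $w'\beta$ based on $(Z_{ik})$.

(i) For any fixed memberships with $\min_gN_g\ge\kappa N$,
\[
\sup E(\hat\mu-w'\beta)^2\ge\frac{s^2\|\Pi w\|^2}{1+4\pi^2/\lambda},
\]
where the supremum is over the group coefficients allowed by Assumptions \ref{asm:moments} and \ref{asm:sep}.

(ii) If $N\ge2G/(1-G\kappa)$, then
\[
\sup E(\hat\mu-w'\beta)^2\ge\frac{1-G\kappa}{4p}\,\Delta^2\,\Phi(-\sqrt\lambda/2)\,\|w\|^2,
\]
where the supremum is over all $\beta$ allowed by Assumptions \ref{asm:moments} and \ref{asm:sep}.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
See Appendix \ref{app:proofs}.
\end{proof}

Since $\Phi(-\sqrt\lambda/2)=e^{-(1+o(1))\lambda/8}$, neither the leading constant nor the exponent in \eqref{eq:intro} can be improved. We do not claim that the remainder $o(s^2/N)\|w\|^2$ is necessary. It is negligible whenever $\|w\|^2=O(N\|\Pi w\|^2)$, which covers single units and all averages of $r'\beta_i$ with nonnegative weights.

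\subsection{Inference for units and subpopulations}

Let $I$ be a nonrandom set of $n$ units, where $1\le n\le N$, and let $\|r\|=1$. Define $\mu_I=n^{-1}\sum_{i\in I}r'\beta_i$, and define $\hat\mu_I$ and $\hat\mu_I^{\mathrm{or}}$ in the same way from $\hat\beta$ and $\hat\beta^{\mathrm{or}}$. Put
\[
\mathrm{se}_I^2=s^2\sum_{g=1}^G\frac{(|I\cap C_g|/n)^2}{|C_g|},
\]
with $\mathrm{se}_I^2=s^2/n$ if the pilot abstains.

\begin{cor}\label{cor:avg}
Suppose Assumptions \ref{asm:model}--\ref{asm:sep} hold, and fix $\epsilon>0$.

(i) If $\lambda\ge(8+\epsilon)\log(N/n)$, then $E(\hat\mu_I-\hat\mu_I^{\mathrm{or}})^2=o(s^2/N)$. If also $\max_{i,k}E\|e_{ik}\|^3=O((Ks^2)^{3/2})$, then $\hat\mu_I\pm\Phi^{-1}(1-\alpha/2)\,\mathrm{se}_I$ has asymptotic coverage at least $1-\alpha$ and length $O_p(s/\sqrt N)$.

(ii) If $\lambda\le(8-\epsilon)\log(N/n)$, $G\kappa<1$ and $M\ge2G+1$, then the worst-case mean squared error of every estimator of $\mu_I$, divided by $s^2/N$, diverges.
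\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:avg}]
See Appendix \ref{app:proofs}.
\end{proof}

\section{Fixed-$T$ analysis}\label{sec:fixed}

We now work directly with \eqref{eq:model}, without blocks. Let $\mathcal P$ contain all distributions under which the $\varepsilon_{jt}$ are independent with mean zero and the coefficients take at most $G$ values. Fix a unit $i$ whose regressors have full rank, and a vector $r\ne0$. An estimator of $r'\beta_i$ is called unbiased if it is integrable with mean $r'\beta_i$ under every member of $\mathcal P$.

Fix $P\in\mathcal P$ with exactly $G$ groups, labelled so that $\beta_i=\theta_1$, and with $\sigma_t^2=\Var(\varepsilon_{it})\in(0,\infty)$. The variance of unit-by-unit GLS is $V^{\mathrm{GLS}}=r'(\sum_tx_{it}x_{it}'/\sigma_t^2)^{-1}r$. For $g,h=2,\dots,G$, put $d_g=\theta_g-\theta_1$, $a_g=r'd_g$ and
\[
\Omega_{gh}=\prod_{t=1}^T\left(1+\frac{(x_{it}'d_g)(x_{it}'d_h)}{\sigma_t^2}\right)-1.
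\]
Define $V^*=a'\Omega^+a$, where $\Omega^+$ is the Moore--Penrose inverse.

Let $D$ be the dimension of the span of the polynomials $b\mapsto\prod_{t\in S}x_{it}'b$, $S\subset\{1,\dots,T\}$. With one regressor that never vanishes, $D=T+1$. In general, $D$ equals the number of sets $S$, including the empty set, for which $(x_{it})_{t\in S}$ is linearly independent (Holtz and Ron, 2011). For regressors in general position this gives $D=\sum_{q=0}^p\binom Tq$. The proof below uses only the definition of $D$.

\begin{thm}\label{thm:fixed}
(i) For every $N$, every unbiased estimator of $r'\beta_i$ has variance at least $V^*$ under $P$.

(ii) Suppose that all units have the same regressors, that $\Omega$ is nonsingular, that all error variances under $P$ are at most $\bar\sigma^2$, and that each group has at least $n\ge1$ units other than $i$. Then some unbiased estimator has variance at most $V^*+C/n$ under $P$, where $C$ does not depend on $n$ or $N$.

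(iii) For Lebesgue almost every $(\theta_1,\dots,\theta_G)$, the following holds. If $G\ge D$, then $V^*=V^{\mathrm{GLS}}$. If $G<D$, then $V^*<V^{\mathrm{GLS}}$ and $\Omega$ is nonsingular. When $p=1$ and $x_{it}\neq0$ for all $t$, this holds for all distinct $\theta_1,\dots,\theta_G$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
See Appendix \ref{app:proofs}.
\end{proof}

With one regressor bounded away from zero, dividing by $x_{jt}$ makes the regressors common and keeps the error variances bounded. Hence, with large groups, an unbiased estimator can improve on GLS at $P$ if and only if $T\ge G$. If $T<G$, no number of additional units helps. For example, with $G=2$, $x_{it}=1$ and $\sigma_t=\sigma$,
\[
V^*=\frac{d_2^2}{(1+d_2^2/\sigma^2)^T-1},
\]
which equals $\sigma^2$ at $T=1$ and then falls geometrically.

\begin{rem}
The estimator in part (ii) is unbiased throughout $\mathcal P$ but is tuned to $P$. It shows that the bound is sharp and is not a practical proposal. This is also why $V^*$ can decay faster than the minimax bound in Theorem \ref{thm:lower}.
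\end{rem}

\section{Conclusion}\label{sec:conclusion}

Under independence across units and blocks, pooling through latent groups does not have to bias the unit-specific estimates. With large, separated groups and enough blocks, exact unbiasedness preserves both the oracle variance and the optimal misclassification exponent. The estimates can then be aggregated without accumulating classification error. In sufficiently short panels, however, every gain over unit-by-unit GLS entails bias.

The results have limits. They require a correct upper bound on the number of groups and a feasible unit-by-unit regression. They do not cover time fixed effects, lagged outcomes or general mixing errors. The variance guarantee for the feasible estimator is asymptotic, and its tuning was chosen to simplify the proofs. We have not studied its finite-sample variance. Since Theorem \ref{thm:unbiased} holds for any pilot rule allowed in Step 1, the tuning can be refined without affecting unbiasedness.

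\appendix
\section*{Appendix}

\section{Proofs of the theoretical results}\label{app:proofs}

Hadamard's inequality gives $\|\Psi(u_1,\dots,u_{G+1})\|\le\sqrt p\prod_a\|u_a\|$. For independent arguments, the first and second moments of $\Psi$ are therefore bounded by products of the moments of the arguments. We use this repeatedly, and write $\Psi(R,u)$ for $\Psi(R_1,\dots,R_G,u)$.

\subsection{Unbiasedness}

\begin{proof}[Proof of Lemma \ref{lem:zero}]
By multilinearity,
\begin{equation}\label{eq:tuples}
\Psi(R,F_i)=\frac1{\prod_g|S_g|}\sum_{j_1\in S_1}\cdots\sum_{j_G\in S_G}\Psi(F_{j_1},\dots,F_{j_G},F_i).
\end{equation}
Terms in which some $j_g$ equals $i$ vanish identically. Every other term involves $G+1$ distinct units. It is integrable and has mean $\Psi(EF_{j_1},\dots,EF_{j_G},EF_i)$. Two of these $G+1$ means coincide, so the mean is zero.
\end{proof}

\medskip
Let $\F_0$ be the $\sigma$-field of the pilot blocks, and let $\F_1$ add the split in Step 2. The main blocks are independent of $\F_1$.

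\begin{proof}[Proof of Theorem \ref{thm:unbiased}]
Integrability follows from \eqref{eq:tuples}, the bound on the polynomial coefficients, and $0<c_i\le2$. We have $E[\bar Z_i\mid\F_1]=\beta_i$, and abstention is $\F_1$-measurable. If there is no abstention, then given $\F_1$ the $F_j$ are independent, with means $(\ell(\beta_j),\beta_j)$ by \eqref{eq:U}. These means take at most $G$ values. The factor $c_i$ depends only on units outside $\{i\}\cup\bigcup_gS_g$, so it is conditionally independent of $\Psi(R,F_i)$. Lemma \ref{lem:zero} gives $E[c_i\Psi(R,F_i)\mid\F_1]=0$.
\end{proof}

\subsection{A Gaussian comparison for polynomial estimates}

For an entire function $f$ on $\mathbb C^p$, $b\in\R^p$ and $\tau>0$, define the norm (Bargmann, 1961)
\begin{equation}\label{eq:norm}
[f]_{b,\tau}^2=\sum_\alpha\frac{\tau^{2|\alpha|}|\partial^\alpha f(b)|^2}{\alpha!}=\frac1{(\pi\tau^2)^p}\int_{\mathbb C^p}|f(z)|^2e^{-\|z-b\|^2/\tau^2}\,dz.
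\end{equation}
The sum is over multi-indices, and the equality follows by integrating the Taylor series at $b$ in polar coordinates. The norm is nondecreasing in $\tau$.

\begin{lem}\label{lem:gauss}
(i) Suppose Assumption \ref{asm:model} holds and $\Var(e_{jk})\preceq vI_p$. If $f$ is a real polynomial of degree at most $m<K_1$ and $\tau^2\ge v/(K_1-m)$, then $E\,U_j[f]^2\le[f]^2_{\beta_j,\tau}$.

(ii) If $h$ is bounded and measurable and $f(b)=Eh(b+\tau X)$ with $X\sim N(0,I_p)$, then $f$ extends to an entire function and $[f]^2_{b,\tau}=Eh(b+\tau X)^2$.

(iii) If $f$ is entire, $f^{[m]}$ is its Taylor polynomial of degree $m$ at the origin, and $\delta>0$, then
\[
[f-f^{[m]}]^2_{b,\tau}\le(1+\delta)^{p-m}e^{\|b\|^2/(\delta\tau^2)}[f]^2_{0,(1+\delta)\tau}.
\]
\end{lem}

\begin{proof}
(i) The statistic $U_j[f]$ is symmetric in the main blocks, is affine in each, and equals $f(b)$ when all of them equal $b$. By polarization, these properties determine it. Taylor's formula therefore gives
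\[
U_j[f]=\sum_{q=0}^m\frac1{q!}\binom{K_1}q^{-1}\sum_{k_1<\dots<k_q}\nabla^qf(\beta_j)[e_{jk_1},\dots,e_{jk_q}],
\]
since the right side has the same three properties. Summands with different index sets are orthogonal. By independence, the second moment of $\nabla^qf(\beta_j)[e_{jk_1},\dots,e_{jk_q}]$ is at most $v^q$ times the sum of squared entries of the tensor, which is $\sum_{|\alpha|=q}(q!/\alpha!)(\partial^\alpha f(\beta_j))^2$. Hence
\[
E\,U_j[f]^2\le\sum_{q=0}^m\frac{v^q}{K_1(K_1-1)\cdots(K_1-q+1)}\sum_{|\alpha|=q}\frac{(\partial^\alpha f(\beta_j))^2}{\alpha!}\le[f]^2_{\beta_j,\tau}.
\]

(ii) The convolution of a bounded function with a Gaussian density is entire. Differentiating the density gives $\tau^{|\alpha|}\partial^\alpha f(b)=E[h(b+\tau X)\mathrm{He}_\alpha(X)]$, where $\mathrm{He}_\alpha$ is the Hermite polynomial. The functions $\mathrm{He}_\alpha/\sqrt{\alpha!}$ form an orthonormal basis, so the claim is Parseval's identity.

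(iii) Insert $\|z-b\|^2\ge\|z\|^2/(1+\delta)-\|b\|^2/\delta$ in the integral in \eqref{eq:norm}. This gives
\[
[f-f^{[m]}]^2_{b,\tau}\le(1+\delta)^pe^{\|b\|^2/(\delta\tau^2)}[f-f^{[m]}]^2_{0,\tau\sqrt{1+\delta}}.
\]
The series for the last factor contains only terms with $|\alpha|>m$. It is thus at most $(1+\delta)^{-m}[f]^2_{0,(1+\delta)\tau}$.
\end{proof}

\subsection{The variance bound}

In this subsection Assumptions \ref{asm:model}--\ref{asm:rates} hold. We rescale so that $\Delta=1$ and $s^2=1/\lambda$. The letter $C$ without a subscript denotes constants that depend only on $(G,p,M,\kappa)$. Statements hold for all sufficiently large $N$. Note that $\eta$, $\delta$, $m/K$ and $K_0/K$ tend to zero, so $\tau^2=(1+o(1))/\Lambda$. Also $\Lambda=O(N)$, so $1/\eta=O(\log N)$.

Call unit $j$ bad if $\|Y_j-\beta_j\|>\eta$. Let $\mathcal E$ be the event that at most $\eta^2N$ units are bad, and let $\mathcal A$ be the event that the pilot finds centers. Both belong to $\F_0$. Write $\|\xi\|_{\F}=(E[\|\xi\|^2\mid\F])^{1/2}$, and let $\iota_g$ be the $g$th unit vector in $\R^G$.

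\begin{lem}\label{lem:pilot}
(i) $P(\mathcal E^c)=o(s^2/N^2)$.

(ii) On $\mathcal E\cap\mathcal A$ there are exactly $G$ groups. They can be labelled so that $\|\tilde\theta_g-\theta_g\|\le3\eta$, every unit $j$ that is not bad lies in $C_{g_j}$, $|C_g|\ge\kappa N/2$, and $N_g\ge\kappa N/3$.

(iii) Under Assumption \ref{asm:sep}, $\mathcal E\subset\mathcal A$.
\end{lem}

\begin{proof}
(i) Units are bad independently, each with probability at most $p/(\eta^3\lambda)$ by Chebyshev's inequality. The Chernoff bound and $1/\eta\le\log\lambda$ give
\[
P(\mathcal E^c)\le\left(\frac{ep}{\eta^5\lambda}\right)^{\eta^2N}\le\lambda^{-\eta^2N/2}.
\]
This is $o(1/(\lambda N^2))$ because $\eta^2N/\log N\to\infty$.

(ii) Each center is within $2\eta$ of the pilot mean of some unit that is not bad, and hence within $3\eta$ of that unit's coefficient. The centers are $1-2\eta$ apart, so these $G$ coefficients are distinct. By Assumption \ref{asm:model} there are no others. If $j$ is not bad, then $Y_j$ is within $4\eta$ of $\tilde\theta_{g_j}$ and at least $1-6\eta$ from the other centers, so $j\in C_{g_j}$. Every $Y_j$ within $2\eta$ of $\tilde\theta_g$ lies in $A_g$. Thus $|C_g|\ge\kappa N/2$ and $N_g\ge|C_g|-\eta^2N\ge\kappa N/3$.

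(iii) From each group take one unit that is not bad. The pilot means of these units are at least $1-2\eta$ apart, and each has at least $(\kappa-\eta^2)N$ pilot means within $2\eta$.
\end{proof}

\medskip
The bound $|C_g|\ge\kappa N/2$ holds on all of $\mathcal A$. Since $\eta N\to\infty$, there is no abstention on $\mathcal A$.

\begin{lem}\label{lem:class}
On $\mathcal A$, $\|\hat\ell_j\|_{\F_0}\le C$ for all $j$. On $\mathcal E\cap\mathcal A$, $\|\hat\ell_j-\iota_{g_j}\|_{\F_0}\le\rho$ for all $j$, where $\rho$ is nonrandom and satisfies
\begin{equation}\label{eq:rho}
\rho=o(s),\qquad\rho^2\le e^{-(1-o(1))\lambda/8}+o(s^2/N).
\end{equation}
\end{lem}

\begin{proof}
Lemma \ref{lem:gauss}(i) applies with $v=K/\Lambda\ge Ks^2$. By Lemma \ref{lem:gauss}(ii), $[f_h]_{b,(1+\delta)\tau}\le1$ for all $b$. By Lemma \ref{lem:gauss}(iii) and $\tau^2\ge1/\Lambda$, for $\|b\|\le M$,
\[
[f_h-\ell_h]^2_{b,\tau}\le(1+\delta)^{p-m}e^{M^2\Lambda/\delta}\le e^{-\Lambda}.
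\]
The last inequality holds because $(m-p)\log(1+\delta)=(1+o(1))\Lambda/\delta^3$ and $\delta\to0$. Hence $\|\hat\ell_{jh}\|_{\F_0}\le1+e^{-\Lambda/2}$, which is the first claim.

On $\mathcal E\cap\mathcal A$, the point $\theta_g$ lies on the side of $\tilde\theta_g$ of each hyperplane bisecting $\tilde\theta_g$ and another center, at distance at least $1/2-4\eta$ from it. Apply Lemma \ref{lem:gauss}(ii) to the function $1_{A_h}-1\{h=g\}$ at scale $(1+\delta)\tau$:
\[
[f_h-1\{h=g\}]^2_{\theta_g,\tau}\le P\big(\theta_g+(1+\delta)\tau X\notin A_g\big)\le G\exp\left(-\frac{(1/2-4\eta)^2}{2(1+\delta)^2\tau^2}\right).
\]
The triangle inequality and Lemma \ref{lem:gauss}(i) give the second claim with $\rho^2=e^{-(1-o(1))\Lambda/8}$. If $\Lambda=\lambda$, this is $o(1/\lambda)$. If $\Lambda=9\log(N\lambda)$, it is $o(1/(N\lambda))$. This proves \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
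Let $\beta_i^\circ$ be the average of $\bar Z_j$ over the true group of $i$. We first show that, on $\mathcal E\cap\mathcal A$,
\begin{equation}\label{eq:key}
\|w'(\hat\beta-\beta^\circ)\|^2_{\F_0}\le o(s^2)\|\Pi w\|^2+\{C\rho^2+o(s^2/N)\}\|w\|^2.
\end{equation}
Steps 1--4 take place on this event. We use $\rho=o(s)$ and $s=o(\eta^2)$.

\emph{Step 1: decomposition.}
Put $\phi_g=(\ell(\theta_g),\theta_g)$ and $\xi_j=F_j-\phi_{g_j}=(\zeta_j,\bar e_j)$. Given $\F_1$, the $\xi_j$ are independent and centered, with $\|\zeta_j\|_{\F_1}\le\rho$ and $\|\bar e_j\|_{\F_1}\le Cs$. Also $\|\ell(\theta_g)-\iota_g\|\le\rho$.

Let $R^{(i)}$ and $L^{(i)}$ be $R$ and $L$ with $F_i$ replaced by $\phi_{g_i}$. Then $R^{(i)}$ differs from $R$ in at most one argument, and by a multiple of $\xi_i$. Hence $\Psi(R,\xi_i)=\Psi(R^{(i)},\xi_i)$. Substituting $F_i=\phi_{g_i}+(0,\bar e_i)+(\zeta_i,0)$ in \eqref{eq:est} gives
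\begin{equation}\label{eq:decomp}
\hat\beta_i-\beta_i=V_i+c_i\Gamma_{g_i},
\end{equation}
where
\[
V_i=(1-c_i\det L^{(i)})\,\bar e_i-c_i\Psi\big(R^{(i)},(\zeta_i,0)\big),\qquad\Gamma_g=-\Psi(R,\phi_g).
\]

\emph{Step 2: the determinants.}
Let $L^*$ be the matrix whose $g$th row is the average of $\ell(\beta_j)'$ over $C_g$. By Lemma \ref{lem:pilot}(ii), $L^*=I_G+O(\eta^2)$, so $d^*=\det L^*=1+o(1)$. Moreover,
\[
\frac1{|C_g|}\sum_{j\in C_g}\|\hat\ell_j-\iota_g\|^2_{\F_0}\le C\eta^2.
\]
Given all the data, each of $S_g$, $H_g^1$ and $H_g^2$ is a simple random sample from $C_g$ of size at least $\eta N/C$. Its average of $\hat\ell_j$ therefore differs from the average over $C_g$ by at most $C\sqrt{\eta/N}$ in the norm $\|\cdot\|_{\F_0}$. The average over $C_g$ differs from the $g$th row of $L^*$ by at most $C\rho/\sqrt N$. Passing from $L$ to $L^{(i)}$ changes a row by at most $C\rho/N$.

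Thus each row of $L^1$, $L^2$ and $L^{(i)}$ is within $o(N^{-1/2})$ of the corresponding row of $L^*$ in this norm. Within each matrix the rows are independent given $\F_0$. Replacing rows one at a time shows that each determinant is within $o(N^{-1/2})$ of $d^*$. Since $x\mapsto1/\max(x,1/2)$ is Lipschitz and bounded by $2$, we obtain, for $a=1,2$ and uniformly in $i$,
\begin{equation}\label{eq:det}
\|c^{(a)}-1/d^*\|_{\F_0}=o(N^{-1/2}),\qquad\|1-c_i\det L^{(i)}\|_{\F_0}=o(N^{-1/2}).
\end{equation}

\emph{Step 3: the unit-specific terms.}
Given $\F_1$, the vector $\xi_i$ is independent of $(c_i,R^{(i)})$. The arguments $R_g^{(i)}$ are independent with bounded second moments. By \eqref{eq:det},
\[
\|V_i\|^2_{\F_0}\le o(s^2/N)+C\rho^2.
\]
Now condition on $\F_1$ and on the data of the units in $H^1$, and write $E'$ for this conditional expectation. For $i\notin H^1$ the factor $c_i$ is then a constant. Expanding $R^{(i)}$ gives $w_i'V_i=\sum_Jv_{i,J}$. Here $J$ ranges over sets of at most $G+1$ units that contain $i$ and avoid $H^1$, and $v_{i,J}$ is a multilinear form in $(\xi_j)_{j\in J}$. Forms with different sets $J$ are orthogonal. By the Cauchy--Schwarz inequality,
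\[
E'\Big(\sum_{i\notin H^1}w_i'V_i\Big)^2=\sum_JE'\Big(\sum_{i\in J}v_{i,J}\Big)^2\le(G+1)\sum_{i\notin H^1}E'(w_i'V_i)^2.
\]
The same argument applies to the sum over $i\in H^1$ if we condition on $H^2$ instead. Therefore
\begin{equation}\label{eq:own}
\Big\|\sum_iw_i'V_i\Big\|^2_{\F_0}\le\{o(s^2/N)+C\rho^2\}\|w\|^2.
\end{equation}

\emph{Step 4: the group-level terms.}
Write $R_h=\bar R_h+\xi_{S_h}$, where $\bar R_h=E[R_h\mid\F_1]$ and $\xi_{S_h}=(\zeta_{S_h},\bar e_{S_h})$ is the average of $\xi_j$ over $S_h$. Given $\F_1$ these averages are independent across $h$, with $\|\xi_{S_h}\|_{\F_1}\le Cs/\sqrt N$ and $\|\zeta_{S_h}\|_{\F_1}\le C\rho/\sqrt N$. Both $\bar R_h$ and $\phi_h$ are within $C\eta^2$ of $\phi_h^0=(\iota_h,\theta_h)$.

Expand $\Psi(R,\phi_g)$ by multilinearity. The term with no $\xi_{S_h}$ is zero, because its $G+1$ arguments lie in the span of $\phi_1,\dots,\phi_G$. Terms with two or more have norm $O(s^2/N)$. In the terms with exactly one, replacing the other arguments by the corresponding $\phi^0$ causes an error of norm $O(\eta^2s/\sqrt N)$. After this replacement, the term containing $\xi_{S_h}$ vanishes for $h\ne g$, since $\phi_g^0$ appears twice. For $h=g$, exchanging two arguments turns it into
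\[
-\Psi(\phi^0_1,\dots,\phi^0_G,\xi_{S_g})=-\bar e_{S_g}+\sum_h\zeta_{S_g,h}\,\theta_h.
\]
Hence $\|\Gamma_g-\bar e_{S_g}\|_{\F_1}=o(s/\sqrt N)$.

Let $I_g$ be the true group $g$, and let $\bar e_{I_g}$ be the average of $\bar e_j$ over it. The weight vectors of $\bar e_{S_g}$ and $\bar e_{I_g}$ are at squared distance $|S_g\triangle I_g|/(|S_g|N_g)\le C\eta/N$. Thus, uniformly over the split,
\[
\|\Gamma_g-\bar e_{I_g}\|_{\F_1}=o(s/\sqrt N),\qquad\|\Gamma_g\|_{\F_1}\le Cs/\sqrt N.
\]
Given $\F_1$, the pair $(c^{(1)},c^{(2)})$ is independent of $\Gamma_g$. With \eqref{eq:det} this yields
\[
\|c^{(1)}\Gamma_g-\bar e_{I_g}\|_{\F_0}=o(s/\sqrt N),\qquad\|(c^{(2)}-c^{(1)})\Gamma_g\|_{\F_0}=o(s/N).
\]
Since $\beta_i^\circ-\beta_i=\bar e_{I_{g_i}}$, \eqref{eq:decomp} gives
\[
w'(\hat\beta-\beta^\circ)=\sum_iw_i'V_i+\sum_gW_g'(c^{(1)}\Gamma_g-\bar e_{I_g})+\sum_{i\in H^1}(c^{(2)}-c^{(1)})w_i'\Gamma_{g_i}.
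\]
The second sum has norm $o(s)\|\Pi w\|$, because $\|W_g\|\le\sqrt N\|\Pi w\|$. The third has norm at most $o(s/N)\sum_i\|w_i\|\le o(s/\sqrt N)\|w\|$. Together with \eqref{eq:own}, this proves \eqref{eq:key}.

\emph{Step 5: conclusion.}
For every pilot outcome, \eqref{eq:tuples} and the first claim of Lemma \ref{lem:class} give $\|\hat\beta_i\|_{\F_0}\le C$. Also $\|\beta_i^\circ\|_{\F_0}\le C$. By Lemma \ref{lem:pilot}(i), the event $\mathcal E^c$ contributes at most $CN\|w\|^2P(\mathcal E^c)=o(s^2/N)\|w\|^2$ to the second moments of $w'(\hat\beta-\beta^\circ)$ and $w'(\hat\beta-\beta)$.

For part (i), $\mathcal E\subset\mathcal A$, so \eqref{eq:key} also holds unconditionally. The weights defining $\bar Z_j-\hat\beta_j^{\mathrm{ubu}}$ sum to zero and have sum of squares $1/K_1-1/K$. Hence
\[
E(w'\beta^\circ-w'\hat\beta^{\mathrm{or}})^2\le(K_0/K_1)s^2\|\Pi w\|^2=o(s^2)\|\Pi w\|^2.
\]
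With \eqref{eq:rho}, this proves \eqref{eq:expansion}. To deduce \eqref{eq:intro}, use $\Var(w'\hat\beta^{\mathrm{or}})\le s^2\|\Pi w\|^2$ and $(x+y)^2\le(1+t)x^2+(1+1/t)y^2$. Let $t\to0$ slowly enough that the factor $1+1/t$ is absorbed in the $o(\cdot)$ terms, which is possible in the exponent because $\lambda\to\infty$. For a single unit, $\|w\|=1$ and $\|\Pi w\|^2=1/N_{g_i}$.

For part (ii), on $\mathcal A^c$ we have $\hat\beta_i=\bar Z_i$, so $\|w'(\hat\beta-\beta)\|^2_{\F_0}\le(K/K_1)s^2\|w\|^2$. On $\mathcal E\cap\mathcal A$ the same bound holds for $\beta^\circ$ in place of $\hat\beta$, and the right side of \eqref{eq:key} is $o(s^2)\|w\|^2$. The remaining outcomes lie in $\mathcal E^c$. Taking expectations completes the proof.
\end{proof}

\subsection{Lower bounds and averages}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Assume $\Pi w\ne0$, since otherwise there is nothing to prove. Fix a unit vector $u\in\R^p$ and consider
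\[
\theta_g(t)=2g\Delta u+\frac{t\,s\,W_g}{N_g\|\Pi w\|},\qquad|t|\le\sqrt\lambda/2.
\]
The second term has norm at most $|t|s\le\Delta/2$, so these coefficients satisfy Assumptions \ref{asm:moments} and \ref{asm:sep}. The Fisher information for $t$ is one, and $w'\beta$ equals a constant plus $ts\|\Pi w\|$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $t$ is at least the reciprocal of the sum of the Fisher information and the prior information. The prior density $A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$ has information $\pi^2/A^2$. Take $A=\sqrt\lambda/2$.

(ii) Choose a coordinate vector $u$ with $\sum_i(w_i'u)^2\ge\|w\|^2/p$, and put $\theta_g=g\Delta u$. Let $J$ consist of the $N-G\lceil\kappa N\rceil\ge(1-G\kappa)N/2$ units with the largest $(w_i'u)^2$. Then
\[
\sum_{i\in J}(w_i'u)^2\ge(1-G\kappa)\|w\|^2/(2p).
\]
Assign $\lceil\kappa N\rceil$ of the other units to each group. Assign each unit of $J$ independently to group 1 or 2 with equal probabilities. Memberships are independent under the posterior. If $q_i$ is the posterior probability of group 1, the Bayes risk is $\Delta^2\sum_{i\in J}(w_i'u)^2E[q_i(1-q_i)]$. Finally,
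\[
E[q_i(1-q_i)]\ge\tfrac12E\min(q_i,1-q_i)=\tfrac12\Phi(-\sqrt\lambda/2),
\]
because $E\min(q_i,1-q_i)$ is the Bayes error of testing $N(0,s^2)$ against $N(\Delta,s^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:avg}]
Here $\|w\|^2=1/n$ and $\|\Pi w\|^2=\sum_g(|I\cap I_g|/n)^2/N_g$, which lies between $1/N$ and $1/(\kappa N)$. Relative to $s^2/N$, the exponential terms in \eqref{eq:expansion} and in Theorem \ref{thm:lower}(ii) are both of the form $(N/n)e^{-(1+o(1))\lambda/8}$. This tends to zero in case (i) and to infinity in case (ii), which proves the statements about mean squared error.

For the interval, the expected share of bad units in $I$ tends to zero. By Lemma \ref{lem:pilot}, $\mathrm{se}_I/(s\|\Pi w\|)\to1$ in probability. The variable $(\hat\mu_I^{\mathrm{or}}-\mu_I)/(s\|\Pi w\|)$ is a sum of independent centered terms. Their total variance is at most one, and their third absolute moments sum to $O((NK)^{-1/2})$. By Lyapunov's theorem, every subsequence has a further subsequence along which the sum converges to $N(0,v)$ for some $v\in[0,1]$. Since $\hat\mu_I-\hat\mu_I^{\mathrm{or}}=o_p(s\|\Pi w\|)$, the coverage claim follows.
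\end{proof}

\subsection{The fixed-$T$ bound}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Work in $L^2(P)$, and regard $\varepsilon_{it}=y_{it}-x_{it}'\theta_1$ as a function of $y_i=(y_{i1},\dots,y_{iT})$. For $b\in\R^p$ define
\[
Q_b=\prod_{t=1}^T\left(1+\frac{x_{it}'(b-\theta_1)\,\varepsilon_{it}}{\sigma_t^2}\right).
\]
Then $Q_{\theta_1}=1$, $EQ_b=1$, and $\mathrm{Cov}(Q_{\theta_g},Q_{\theta_h})=\Omega_{gh}$ for $g,h\ge2$. Let $\tilde\beta_i$ be the GLS estimator and put $\gamma=r'(\tilde\beta_i-\theta_1)$. Let $\gamma^*$ be the projection of $\gamma$ on $\mathcal Q=\mathrm{span}(Q_{\theta_1},\dots,Q_{\theta_G})$. Since $E\gamma=0$ and $E[\gamma Q_{\theta_g}]=a_g$, we have $E(\gamma^*)^2=V^*$.

(i) Let $\hat\mu$ be unbiased, with finite variance under $P$, and fix $g$. Multiplying the law of $y_{it}$ by the $t$th factor of $Q_{\theta_g}$ gives a signed measure $\nu_t$. It has total mass one, a finite absolute first moment, and $\int(y-x_{it}'\theta_g)\,d\nu_t=0$.

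Write $\nu_t=\nu_t^+-\nu_t^-$, and add to both parts a unit point mass at the same location. Choose the location so that $y-x_{it}'\theta_g$ integrates to zero against the enlarged negative part. It then does so against the enlarged positive part as well. After normalization, $\nu_t$ is an affine combination of two probability distributions with mean $x_{it}'\theta_g$.

Taking the product over $t$, the signed measure $Q_{\theta_g}dP$ is a finite affine combination of product distributions. Under each of them $\beta_i=\theta_g$ and the other units are unchanged, so each belongs to $\mathcal P$. Unbiasedness gives $E[\hat\mu Q_{\theta_g}]=r'\theta_g$. Hence $\hat\mu-r'\theta_1-\gamma$ is orthogonal to $\mathcal Q$. The projection of $\hat\mu-r'\theta_1$ on $\mathcal Q$ is therefore $\gamma^*$, and $\Var(\hat\mu)\ge V^*$.

(ii) Let $u$ be a function on $\R^T$ that is affine in each coordinate. Under any member of $\mathcal P$ with $\beta_j=b$, the mean of $u(y_j)$ is $u(x_{i1}'b,\dots,x_{iT}'b)$, which also equals $E_P[u(y_i)Q_b]$. All elements of $\mathcal Q$, and $\gamma$, are such functions of $y_i$.

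Since $\Omega$ is nonsingular, the $Q_{\theta_g}$ are linearly independent. Let $l_1,\dots,l_G\in\mathcal Q$ be the dual basis, and put $u=\gamma-\gamma^*$. Define $F_j=(l_1(y_j),\dots,l_G(y_j),u(y_j))$. Let $S_g$ be the set of units other than $i$ that belong to group $g$ under $P$, and let $R_g$ be the average of $F_j$ over $S_g$. By Lemma \ref{lem:zero}, applied with a scalar last component,
\[
\hat\mu=r'\tilde\beta_i-\Psi(R,F_i)
\]
is unbiased throughout $\mathcal P$.

Under $P$, $ER_g=(\iota_g,0)$ and $E\|R_g-ER_g\|^2\le C/n$. Hence $\Psi(R,F_i)=u(y_i)+\chi$, where $E[\chi\mid y_i]=0$ and $E\chi^2\le C/n$. Thus $\hat\mu-r'\theta_1=\gamma^*-\chi$ has variance at most $V^*+C/n$.

(iii) In the orthonormal system $\prod_{t\in S}\varepsilon_{it}/\sigma_t$, the coordinates of $Q_b$ are $\prod_{t\in S}x_{it}'(b-\theta_1)/\sigma_t$. Therefore $\mathcal L=\mathrm{span}\{Q_b:b\in\R^p\}$ has dimension $D$. It contains the components of the derivative of $Q_b$ at $\theta_1$, which is $\sum_tx_{it}\varepsilon_{it}/\sigma_t^2$. Hence it contains $\gamma$.

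If $G\ge D$, we can choose $\theta_2,\dots,\theta_D$ successively so that $Q_{\theta_1},\dots,Q_{\theta_D}$ is a basis of $\mathcal L$. The Gram determinant of these vectors is then a nonzero polynomial in $(d_g)$, so they form a basis for almost every choice. In that case $\mathcal Q=\mathcal L$, $\gamma^*=\gamma$ and $V^*=V^{\mathrm{GLS}}$.

If $G<D$, start from the linearly independent pair $\gamma$, $Q_{\theta_1}$. We can choose $\theta_2,\dots,\theta_G$ successively so that $\gamma,Q_{\theta_1},\dots,Q_{\theta_G}$ are linearly independent. By the same argument this holds for almost every choice. Then $\Omega$ is nonsingular and $\gamma\notin\mathcal Q$, so $V^*<V^{\mathrm{GLS}}$.

If $p=1$ and no $x_{it}$ vanishes, the coordinates of $Q_b$ span the polynomials in $b$ of degree at most $T$. Linear relations among $Q_{\theta_1},\dots,Q_{\theta_G}$ and $\gamma$ then correspond to linear relations among the functionals $f(\theta_1),\dots,f(\theta_G)$ and $f'(\theta_1)$ on these polynomials. By Lagrange and Hermite interpolation, the required linear independence holds for all distinct $\theta_g$.
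\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Akgun, O. and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Annals of Mathematical Statistics} 20, 477--501.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Communications on Pure and Applied Mathematics} 14, 187--214.

Bolck, A., M. Croon and J. Hagenaars (2004). Estimating latent structure models with categorical variables: One-step versus three-step estimators. \emph{Political Analysis} 12, 3--27.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.

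Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 48, 1148--1185.

Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. \emph{Economics Letters} 203, 109844.

Dzemski, A. and R. Okui (2024). Confidence set for group membership. \emph{Quantitative Economics} 15, 245--277.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17, 34--43.

Hammersley, J. M. (1950). On estimating restricted parameters. \emph{Journal of the Royal Statistical Society, Series B} 12, 192--240.

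Hansen, B. E. (2022). A modern Gauss--Markov theorem. \emph{Econometrica} 90, 1283--1294.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

Holtz, O. and A. Ron (2011). Zonotopal algebra. \emph{Advances in Mathematics} 227, 847--894.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{Journal of Econometrics} 144, 27--61.

Jung, A., Z. Ben-Haim, F. Hlawatsch and Y. C. Eldar (2011). Unbiased estimation of a sparse vector in white Gaussian noise. \emph{IEEE Transactions on Information Theory} 57. arXiv:1005.5697.

Jung, A., S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim and Y. C. Eldar (2014). Minimum variance estimation of a sparse vector within the linear Gaussian model: An RKHS approach. \emph{IEEE Transactions on Information Theory} 60. arXiv:1304.3886.

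Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}. arXiv:1911.00272.

Langevin, R. (2026). Bias-reduced estimation of finite mixtures: An application to latent group structures in panel data. arXiv:2601.20197.

Lei, L. and J. Wooldridge (2022). What estimators are unbiased for linear models? arXiv:2212.14185.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. \emph{Annals of Statistics} 17, 722--740.

Lu, Y. and H. H. Zhou (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Nishi, M. and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.

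Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84, 2215--2264.

Wan, C., J. Sun and X. Xu (2025). Conditional selective inference for the selected groups in panel data. arXiv:2511.04466.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. \emph{Annals of Mathematical Statistics} 29, 1028--1045.

\endgroup
\end{document}
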